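# SUBEXPONENTIAL APPROXIMATION OF GRAPH $K_n$-COLORING: AN ALGORITHM AND A MATCHING CONDITIONAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** $K_n$-Coloring asks for a proper coloring of an $N$-vertex graph which uses as few distinct color sets as possible on a given family of $n$-cliques. Fix $n\ge2$, and let $\theta_n=n/4$ for even $n$ and $\theta_n=n/4-1/12$ for odd $n$. For every $\varepsilon>0$, we give a randomized algorithm with ratio $N^{\theta_n+\varepsilon}$ and running time $\exp(O(N^\beta))$ for some $\beta<1$. We prove that no algorithm with such a running time has ratio $N^{\theta_n-\varepsilon}$, unless 3-SAT with $\nu$ clauses can be solved in randomized time $\exp(O(\nu^{\beta'}))$ for some $\beta'<1$. For triangles, the case met in frequency assignment, the exponent is $2/3$.

**Résumé.** Pour $n\ge2$ fixé, nous approchons la $K_n$-coloration à un facteur $N^{\theta_n+\varepsilon}$ près, en temps probabiliste $\exp(O(N^\beta))$ avec $\beta<1$. Cet exposant est optimal si 3-SAT n'admet aucun algorithme probabiliste d'une telle complexité en son nombre de clauses.

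**Keywords:** Graph coloring, frequency assignment, hardness of approximation, subexponential algorithms, high-dimensional expanders, hypergraph containers.

## 1. Introduction

Radio networks which do not interfere may share a set of frequencies, and merging them shrinks the assignment problem that has to be simulated afterwards. Meurdesoif and Rottembourg [15] modelled this step as follows. We are given a graph $G(V,E)$ on $N$ vertices and a nonempty set $T_n$ of $n$-cliques. In a proper coloring, the set of colors received by a clique is its *flag*. The goal is to minimize the number of distinct flags on $T_n$, and we denote the minimum by $\mathrm{opt}$.

They proposed semidefinite relaxations for this problem. They also deduced from Feige and Kilian [9] that a ratio $(N-n+1)^{1-\varepsilon}$ is impossible in polynomial time unless $NP\subseteq ZPP$. Proposition 1 below easily raises this to $N^{n-\varepsilon}$.

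These bounds are inherited from the chromatic number, whose hardness fades when more time is allowed. Coloring $N^\varepsilon$ equal parts of a graph optimally gives ratio $N^\varepsilon$ in time $\exp(O(N^{1-\varepsilon}))$; see Bansal *et al.* [3] for sharper trade-offs. One might hope that larger relaxations or partial enumeration do equally well for flags.

We will show that, for each fixed $n\ge2$, the best exponent of the ratio in time $\exp(O(N^\beta))$, as $\beta$ ranges below 1, is

$$\theta_n=\begin{cases}n/4& n\text{ even},\\ n/4-1/12& n\text{ odd}.\end{cases}$$

The algorithm is unconditional. The lower bound assumes:

**(H)** *For no $\beta<1$ can a bounded-error randomized algorithm decide 3-SAT with $\nu$ clauses in time $\exp(O(\nu^\beta))$.*

This asks less than the randomized Exponential Time Hypothesis [12]; weakenings of this kind are discussed in [17]. We know of no earlier work on $K_n$-Coloring in this range of running times.

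The lower bound for odd $n$ needs a constraint system of nearly linear size, with bounded alphabet and small soundness, on a high-dimensional expander. The closest construction is that of Bafna *et al.* [2]. We borrow their idea of routing constraints through the expander, but their labels on the expander are too long for our purpose. Our algorithm adapts the container method of Campos and Samotij [5]. Containers were used for exact algorithms by Zamir [20].

Section 2 turns constraint systems into coloring instances and treats edges. Section 3 builds the system needed for triangles, and Section 4 completes the lower bound. Section 5, which can be read independently, gives the algorithm.

## 2. Complexity and approximability tools

### 2.1. Two transformations

**Proposition 1.** *Instances of $K_n$-Coloring and $K_{n'}$-Coloring can be combined, on the disjoint union of their vertex sets, into an instance of $K_{n+n'}$-Coloring whose optimum is the product of their optima.*

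*Proof.* Add all edges between the two graphs, and take all unions of one prescribed clique from each. The two sides use disjoint colors, so their numbers of flags multiply. □

**Proposition 2.** *Let every vertex of a $j$-uniform hypergraph have a nonempty list of at most $\sigma$ colors, the lists within each hyperedge being pairwise disjoint. Let $\mathrm{val}$ be the least number of flags on the hyperedges when colors are chosen from the lists. One can construct a $K_j$-Coloring instance on the same vertices with $\mathrm{opt}\le\mathrm{val}\le\sigma^j\,\mathrm{opt}$.*

*Proof.* Join two vertices when their lists are disjoint, and let $T_j$ be the set of hyperedges. Every choice from the lists is a proper coloring.

Conversely, given a proper coloring, select one vertex in each color class. Recolor each member of the class with a color common to its list and that of the selected vertex. Each old flag gives rise to at most $\sigma^j$ new ones. □

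### 2.2. From games to flags

A *game* consists of a distribution on the edges of a bipartite graph, a label set for each vertex, and a compatibility relation on each edge. Its *value* is the maximum, over all labelings, of the probability that an edge receives compatible labels. We use the following theorem of Moshkovitz and Raz [18]; see also [2], and [13] for the bounded-degree form.

**(F1)** For each $\eta>0$, a formula with $\nu$ clauses can be mapped in polynomial time to a game with $\nu'=\nu^{1+o(1)}\ge\nu$ equally likely edges. Its degrees and label sets are bounded in terms of $\eta$. Its value is 1 if the formula is satisfiable, and at most $\eta$ otherwise.

A *$K$-system* is a multiset of $R$ tuples $(H_1,\dots,H_K)$, whose entries we call *holders*. Holders in different coordinates are distinct. Each holder has a label set of bounded size, and any two holders occurring together have a compatibility relation. The system is *satisfiable* if one labeling makes all these pairs compatible. It is *$\gamma$-sparse* if each holder lies in at most $R^\gamma$ tuples.

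Fix $m\ge3$ and $j\in\{2,3\}$. We subdivide the tuples as follows.

- A *point* of a tuple consists of a weight vector $w\in\{0,\dots,m\}^K$ with maximum $m$, together with the holders of positive weight. A point can therefore belong to several tuples.
- For $1\le s\le m$, the *level* $F_s$ of a point is its set of holders of weight at least $s$.
- A *state* of a point gives pairwise compatible labels to its holders.
- A *cell* is a set of $j$ points of one tuple whose levels $F_s$ coincide for all but at most two values of $s$.

Suppose that every point has been given a state. A cell is *split* if some holder has weight $m$ at all its $j$ points and receives $j$ different labels there. The system is *$j$-obstructed* if, for every choice of states, at least half of its tuples contain a split cell.

**Proposition 3.** *Consider a $\gamma$-sparse system in which every point has a state. In randomized polynomial time one can construct a $K_j$-Coloring instance with $O(R)$ vertices such that:*

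*(i) if the system is satisfiable, then $\mathrm{opt}=O(R^{1/j+2/(m-2)})$;*

*(ii) if it is $j$-obstructed, then $\mathrm{opt}=\Omega(R^{1-\gamma})$ with probability at least $0.99$.*

*The constants depend on $K$, $m$ and the bound on the label sets.*

*Proof.* We may suppose $R$ large. Take a prime $q$ with $R\le q^{j(m-2)}=O(R)$. For each $s$ and each set $F$ of holders occurring as a level, choose independently a uniform polynomial $f_{s,F}$ over $\mathbb F_q$ of degree less than $j$.

Number the labels of each holder. Using a fixed injection, encode the restriction of a state to $F_s$ by an element $y_s\in\mathbb F_q$. Only boundedly many codes occur. To a point in this state associate the color

$$\Big(w,\ (y_s)_{s\le m},\ \big(f_{s,F_s}(y_s)\big)_{s\le m}\Big).$$

Each point thus has a bounded list of colors. The points of a cell have different weight vectors, hence disjoint lists. We apply Proposition 2 to the hypergraph of cells, so it suffices to estimate $\mathrm{val}$. For each cell, fix $m-2$ *regular* values of $s$ at which its levels coincide, by a rule depending only on the weights.

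For (i), take the states from a satisfying labeling. At a regular $s$, the $j$ evaluations in a cell are equal. There are therefore $O(q^{m-2+2j})$ flags, which is the stated bound.

For (ii), let the *address* of a cell consist of its weight vectors and its $m-2$ regular polynomials. It does not depend on the states. In a split cell, the $j$ codes $y_s$ are distinct for every regular $s$. By interpolation, the flag of a split cell determines its address.

There are $O(R)$ cells, counted once for each tuple containing them. Two cells from tuples without a common holder have the same address with probability at most $1/R$. By sparsity and Markov's inequality, with probability at least $0.99$ there are $O(R^{1+\gamma})$ ordered pairs of cells with equal addresses. The Cauchy–Schwarz inequality then shows that any $R/2$ cells have $\Omega(R^{1-\gamma})$ different addresses. □

**Proposition 4.** *A game with equally likely edges and value at most $1/2$, viewed as a 2-system, is 2-obstructed.*

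*Proof.* Label each holder by its state at the point where it stands alone. In a tuple, follow the path of weights

$$(m,0),(m,1),\dots,(m,m),(m-1,m),\dots,(0,m).$$

Consecutive points form cells. If none is split, both end labels reach $(m,m)$ unchanged, so they are compatible. This can happen in at most half of the tuples. □

## 3. A sparse system with weakly correlated holders

For finite random variables $U,W$, let $\rho(U;W)$ be their maximal correlation: the least $\rho\ge0$ such that $\mathrm{Cov}(f(U),g(W))\le\rho\sqrt{\mathrm{Var}f\,\mathrm{Var}g}$ for all $f,g$. The law of total covariance gives the chain rule

$$\rho(U;(W,W'))\le\rho(U;W)+\max_w\rho(U;W'\mid W=w).\tag{1}$$

Our aim is a system in which any two holders play a game of small value, and yet have small correlation.

### 3.1. Two lemmas on lists

**Lemma 1.** *Let $\rho(U;W)\le\rho$, and let $\Lambda(U),\Lambda'(W)$ be sets of size at most $L$. Call $a$ popular if $\Pr(a\in\Lambda(U))\ge\xi$. There are at most $L/\xi$ popular elements, and $\Lambda(U)\cap\Lambda'(W)$ contains an unpopular element with probability at most $(\xi+\rho)L$.*

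*Proof.* Let $p_a,q_a$ be the two membership probabilities. Each family sums to at most $L$. Both memberships hold with probability at most $p_aq_a+\rho\sqrt{p_aq_a}$. Sum over the unpopular $a$ and apply Cauchy–Schwarz. □

The next statement is a weak direct product theorem, in the spirit of [7]. Its proof uses the sampling of cut norms, as in [1].

**Lemma 2.** *For every $0<\delta<1$ and integer $c\ge1$, there are $s,L$ with the following property. Let $\Omega$ be finite, let $\mu$ be a distribution on $\Omega^c$, and let $h:\Omega^s\to\{0,1\}^s$. Let $\omega\in\Omega^{cr}$ be the concatenation of $r$ independent samples of $\mu$.*

*There is a list of at most $L$ functions $g:\Omega\to\{0,1\}$, depending only on $\mu$ and $h$, such that the following holds with probability tending to 1 as $r\to\infty$, uniformly in $\Omega,\mu,h$. Every $a\in\{0,1\}^{cr}$ with*

$$\Pr_{\mathbf j\in[cr]^s}\big(h(\omega_{\mathbf j})=a_{\mathbf j}\big)\ge\delta$$

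*differs from some listed $g(\omega)$ in at most $\delta cr$ entries.*

*Proof.* Choose $s$ with $(1-\delta)^s<\delta/2$, and put $\eta=\delta2^{-s-2}$. Give $\Omega$ the average of the marginals of $\mu$. For a function of $s$ independent variables, put

$$\|f\|=\max_{|\phi_i|\le1}\big|\mathbb E\,f(x_1,\dots,x_s)\phi_1(x_1)\cdots\phi_s(x_s)\big|.$$

We first claim that, if $|f|\le1$, the array $\mathbf j\mapsto f(\omega_{\mathbf j})$ has norm at most $\|f\|+\eta$ with probability tending to 1.

Take optimal functions $\phi_i$ for the array, with values $\pm1$ and nonnegative average. Replace $\phi_1(j_1)$ by the sign of the mean of $f(\omega_{\mathbf j})\phi_2\cdots\phi_s$ over $b$ sampled tuples $(j_2,\dots,j_s)$. For some sample this loses at most $2/\sqrt b$. Treat the other $\phi_i$ in turn, with $b$ chosen so that $2s/\sqrt b\le\eta/2$.

The new functions come from functions on $\Omega$, described by boundedly many signs and entries of $\omega$. There are $r^{O(1)}$ choices of the signs and indices. Fix one, and condition on the samples it mentions. The average over $\mathbf j$ then has expectation at most $\|f\|+O(1/r)$, and each remaining sample affects it by $O(1/r)$. The bounded differences inequality and a union bound prove the claim.

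For $v\in\{0,1\}^s$, let $f_v$ be the indicator of $h=v$. By the weak regularity lemma [11], $\Omega$ has a partition into a number of classes bounded in terms of $s,\eta$, such that the averages $\tilde f_v$ of the $f_v$ over products of classes satisfy $\|f_v-\tilde f_v\|\le\eta$. We list all functions which are constant on the classes.

By the claim, with probability tending to 1, every $a$ in the statement satisfies $\mathbb E_{\mathbf j}\tilde f_{a_{\mathbf j}}(\omega_{\mathbf j})\ge\delta/2$. Let $\alpha$ be the fraction of entries at which $a$ takes its majority value in the class. Since $\sum_v\tilde f_v=1$, this expectation is at most $\alpha^s$. Hence $\alpha>1-\delta$. □

### 3.2. Routing through an expander

We use two more known results.

**(F2)** (Kaufman and Oppenheim [14].) Let $a\ge d\ge3$, let $p$ be a large prime, and let $\Gamma=SL_d(\mathbb F_p[x]/(x^a))$. There are explicit subgroups $\Gamma_1,\dots,\Gamma_d$, of order at most $p^{d^3}$, such that the tuples $(g\Gamma_1,\dots,g\Gamma_d)$ are the top faces of a $d$-partite complex. The random walk on every link of dimension at least 1, including the whole complex, has second eigenvalue at most $1/(\sqrt p-d)$.

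**(F3)** (Assignment testers, Dinur [6].) A circuit can be mapped in polynomial time to a list of checks, each reading $O(1)$ bits of its input and of an auxiliary proof. An accepted input has a proof passing all checks. For an input at relative distance at least $\alpha$ from every accepted input, every proof fails a fraction $\Omega(\alpha)$ of the checks. The constants are absolute.

A *random face* is the tuple given by a uniform $g\in\Gamma$. Apply the eigenvalue bound to functions supported on two parts of a link, and then use (1). This gives, for fixed $d$:

(2) *Conditionally on any of its coordinates, two disjoint sets of other coordinates of a random face have maximal correlation $O(p^{-1/2})$.*

The parameters $d$ and $a$ will be constants. Given a game from (F1), we choose $p$ so that $|\Gamma|=\Theta(\nu'/\log\nu')$. Bertrand's postulate allows this, since $|\Gamma|=\Theta(p^{a(d^2-1)})$. In the rest of this section, $o(1)$ refers to $\nu\to\infty$.

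**Lemma 3.** *Fix $d,a$ and $\kappa>0$, and take $\eta$ small enough in (F1). On the graph between any two parts of the complex, one can construct a game in randomized polynomial time so that, with probability $1-o(1)$:*

*(i) its labels have $O(p^{d^3}\log\nu)$ bits, and its constraints have circuits of size polynomial in this length;*

*(ii) its value is 1 if the formula is satisfiable, and less than $\kappa$ otherwise.*

*Proof.* The graph is biregular. Put $\ell=4ad^2$. By (2), a walk of length $\ell$ from any vertex of the first part ends at each vertex of that part with probability $1+o(1)$ times the uniform one.

Let $\Phi$ be the game from (F1), with $\eta<\frac12(\kappa/4)^\ell$. Give each vertex of $\Phi$ an independent uniform *home* in the first part. Route each edge of $\Phi$ along an independent walk of length $\ell$, conditioned to join the two homes. Up to a factor $1+o(1)$, each route has the law of a stationary walk.

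The edges of $\Phi$ split into boundedly many matchings, and routes within a matching are independent. By Chernoff's bound, with probability $1-o(1)$ every vertex lies on $O(p^{d^3}\log\nu)$ routes.

A label of $z$ assigns labels to all endpoints of the edges of $\Phi$ routed through $z$. Labels of adjacent vertices $z,z'$ are compatible if each satisfies its routed edges and they agree wherever both are defined. This gives (i), and value 1 for satisfiable formulas.

Let $S$ contain a fraction at least $\kappa$ of the edges. Repeatedly delete vertices which retain less than a fraction $\kappa/4$ of their edges in $S$. A fraction at least $\kappa/2$ of all edges survives. Thus a stationary walk stays in $S$ with probability at least $(\kappa/4)^\ell$.

The number of routes inside $S$ depends on $O(\nu')$ independent choices, each affecting $O(1)$ routes. It is therefore at least $\frac12(\kappa/4)^\ell\nu'$, except with probability $e^{-\Omega(\nu')}$. There are at most $2^{|\Gamma|}=2^{o(\nu')}$ sets $S$, so with probability $1-o(1)$ this holds for all of them.

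If a labeling satisfies such a set $S$, label each vertex of $\Phi$ as its home does. Every route inside $S$ gives a satisfied edge, so $\Phi$ has value greater than $\eta$. □

### 3.3. Shortening the labels

The following composition is modelled on that of Dinur and Harsha [8]. We need to keep track of where its questions lie in the complex.

**Lemma 4.** *For every $\delta>0$ there is $D\ge3$ such that, for fixed $a\ge d\ge D$, one can construct in randomized polynomial time a game on any $D$ parts of the complex, between "tests" $t$ and "positions" $u$, as follows.*

*(i) A random test consists of the restriction $\tau$ of a random face to these parts, and an independent uniform string. A second independent uniform string selects an edge $e\subseteq\tau$. The position consists of $e$ and of data determined by $e$ and the two strings.*

*(ii) The strings take $p^{O(1)}$ values, with an exponent independent of $a$.*

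*(iii) The label sets are bounded, and a label of $t$ is compatible with at most one label of $u$.*

*(iv) With probability $1-o(1)$, the value is 1 if the formula is satisfiable, and at most $\delta$ otherwise.*

*Proof.* Apply Lemma 3 to each pair of parts, with $\kappa$ to be fixed below. Concatenate the labels of a vertex $z$ in these games into a *long label*, padded to $p^{d^3+1}$ bits. Encode long labels by a binary linear code of polynomial length and relative distance at least $1/4$.

For each edge $e=zz'$, apply (F3) to the condition that two words $x_z,x_{z'}$ encode long labels compatible on $e$. By repeating checks, we give all edges equally many. There is an absolute constant $\eta_0>0$ with the following property. If an assignment of the two words and the proof fails at most a fraction $\eta_0$ of the checks, then its words are within $1/100$ of the codewords of a compatible pair. We say that it *decodes* to this pair.

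*The game.* A test makes $r$ independent rounds. In each round it chooses a uniform coordinate of $x_z$ for every $z\in\tau$, and a uniform check for every edge of $\tau$. For an edge $e$, a round thus specifies a constant number $c$ of bit locations: the two coordinates and the locations read by the check. Let $\omega^e$ be the resulting sequence of $cr$ locations.

A label of the test gives a string $a^e\in\{0,1\}^{cr}$ for each $e$. It must pass all chosen checks, and all edges containing $z$ must give the same bit to each chosen coordinate of $x_z$.

The position is $(e,\omega^e_{\mathbf j})$, for uniform $e$ and $\mathbf j\in[cr]^s$. Its label lies in $\{0,1\}^s$. Compatibility means that this label equals $a^e_{\mathbf j}$ for every $\mathbf j$ producing the position. Properties (i)–(iii) and the satisfiable case follow, since $D,r,s$ will depend only on $\delta$.

*Parameters.* Put $\delta_0=\min(\delta/3,\ \eta_0/(2c),\ 1/(100c))$. Take $s,L$ from Lemma 2 for $\delta_0$, and choose $D$ with $\delta_0\binom D2>D$. Set

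$$\xi=\frac{\delta_0}{4D^3L},\qquad \kappa=\frac{\delta_0\xi^2}{3D^4L^2}.$$

*Soundness.* Suppose that a labeling succeeds with probability greater than $3\delta_0$. The labels of the positions at $e$ define a function $h_e$, extended arbitrarily where undefined. Lemma 2 attaches to it a list of at most $L$ assignments.

Call $e$ *active* in a test if $h_e(\omega^e_{\mathbf j})=a^e_{\mathbf j}$ for a fraction at least $\delta_0$ of the $\mathbf j$. With probability at least $\delta_0$, a fraction at least $\delta_0$ of the edges of $\tau$ are active. The active edges then contain a cycle.

Choose $r$ so large that the following hold together with probability at least $1-\delta_0/4$:

- the conclusion of Lemma 2 holds on every edge of $\tau$;
- every listed assignment failing more than a fraction $\eta_0$ of its checks fails more than $\eta_0r/2$ chosen checks;
- whenever listed assignments of two edges at $z$ differ on at least $1/5$ of $x_z$, they differ on at least $r/10$ chosen coordinates of $x_z$.

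In this event, an active string $a^e$ is within $\delta_0cr$ entries of a listed assignment, which must therefore decode. For two active edges at $z$, these assignments differ on at most $r/50$ chosen coordinates of $x_z$. Their codewords are then at distance less than $1/5+2/100<1/4$, so they decode to the same long label of $z$.

Condition on $z$ and apply Lemma 1, with threshold $\xi$, to the long labels of $z$ decoded from the lists of two edges at $z$. By (2), the correlation is $o(1)$. Doing this for all choices of parts gives at most $DL/\xi$ popular labels per vertex. The probability that two edges of $\tau$ share an unpopular label is at most $D^3(\xi+o(1))L=\delta_0/4+o(1)$.

Consider an edge of the active cycle. We conclude that, with probability at least $\delta_0/3$, some edge of $\tau$ has compatible popular labels at its ends. Now give each vertex a random popular label, or an arbitrary label if it has none. For some pair of parts, this satisfies an expected fraction at least $\kappa$ of the edges. By Lemma 3, the formula is satisfiable. □

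### 3.4. The holders

We now hide each relevant position among irrelevant ones, a device going back to Feige and Kilian [10].

**Proposition 5.** *Fix $K\ge2$ and $\gamma,\delta>0$. A formula with $\nu$ clauses can be mapped in randomized polynomial time to a $K$-system such that, with probability $1-o(1)$:*

*(i) it is $\gamma$-sparse and $\nu\le R\le\nu^{1+\gamma}$;*

*(ii) it is satisfiable if the formula is;*

*(iii) if the formula is unsatisfiable, then for every labeling and all $g\ne g'$, the holders $H_g,H_{g'}$ of a uniform tuple have compatible labels with probability at most $\delta$;*

*(iv) conditionally on any other holders, $\rho(H_g;H_{g'})\le\delta$.*

*Proof.* Choose $k$ with $k^{-1/2}\le\delta/2$, and take $D$ from Lemma 4 for $\delta/2$. Put $d=\binom K2kD$. Divide the parts into *slots* of $D$ parts, and assign a *block* of $k$ slots to each pair $g<g'$. Build the game of Lemma 4 on every slot.

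To generate a tuple, choose one uniform element of $\Gamma$, independent strings for all slots, and an independent uniform index $i\in[k]$ for each block. The block of $g<g'$ now has questions $(t_1,u_1),\dots,(t_k,u_k)$. Give

$$U=(i,t_i)\ \text{ to }H_g,\qquad W=(u_1,\dots,u_k)\ \text{ to }H_{g'}.$$

A holder consists of its coordinate and the $K-1$ pieces it receives. Its label assigns a label to each of its questions. Labels of $H_g,H_{g'}$ are compatible if they are so on $(t_i,u_i)$. Property (ii) is immediate.

The strings and indices take at least $p$ and at most $p^{O(1)}$ values, with an exponent independent of $a$. Each holder determines a vertex of the complex, so it lies in $p^{O(1)}$ tuples. Since $p^a\le|\Gamma|$, taking $a$ large gives (i).

By Lemma 4(i), conditioning on a question fixes some vertices of the face and, separately, restricts the strings of its own slot. Hence (2) implies:

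(3) *After conditioning on any questions and indices, variables depending on disjoint sets of slots and indices have maximal correlation $o(1)$.*

For (iii), condition on $Q=(i,u_i)$. Consider the label which $H_{g'}$ gives to $u_i$, and the label, if any, which $H_g$ requires of it. They take boundedly many values, so by (3) their joint law is within $o(1)$ of a product law. Moreover, the law of $H_g$ given $(i,t_i,u_i)$ depends only on $(i,t_i)$. Up to $o(1)$, the compatibility probability is therefore an average of success probabilities of randomized labelings of the slot games. It is at most $\delta/2+o(1)$.

For (iv), two applications of (1), together with (3), remove the pieces outside the common block at a cost $o(1)$. It remains to bound $\rho(W;U)$, conditionally on data from other blocks. By (1) and (3) again,

$$\rho(W;U)\le\rho(W;Q)+\max\rho(W;U\mid Q)=\rho(W;Q)+o(1).$$

Let $f(W)$ have mean 0 and variance 1. Put $f_l=\mathbb E[f\mid u_l]$ and $S=\sum_l\|f_l\|_2^2$. By (3),

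$$S=\Big\langle f,\sum_lf_l\Big\rangle\le\Big\|\sum_lf_l\Big\|_2\le\sqrt{(1+o(1))S}.$$

As $i$ is independent of $W$, we get $\|\mathbb E[f\mid Q]\|_2^2=S/k\le(1+o(1))/k$. Thus $\rho(W;Q)\le k^{-1/2}+o(1)$. □

## 4. Lower bound for $K_n$-Coloring

Split triangles will come from Sperner's lemma. For its use in other labeling problems, see [16].

**Lemma 5.** *Let $K=256m+1$, and let $\delta$ be small enough in terms of $m$. A $K$-system satisfying the two bounds in Proposition 5(iii) and (iv) is 3-obstructed.*

*Proof.* Suppose that, for some choice of states, more than half of the tuples have no split cell. Take a uniform tuple. Independently, take a uniform partition of $[K]$ into a singleton $\{h\}$ and four sets $P_{00},P_{01},P_{10},P_{11}$ of size $64m$.

*A square of points.* Put $\phi_0(x)=\min(m,2m-x)$ and $\phi_1(x)=\min(m,x)$. To $(x,y)\in\{0,\dots,2m\}^2$ associate the point with weights

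$$w_h=m,\qquad w_g=\min(\phi_b(x),\phi_{b'}(y))\quad(g\in P_{bb'}).$$

These points are distinct. At each of them, at least one of the four sets has weight $m$. Apart from $H_h$, opposite sides of the square involve disjoint sets of holders.

Cut every unit square along a diagonal. Within a unit square, the change of $x$ affects at most one level, and so does the change of $y$. All the resulting triangles are therefore cells. Mark each grid point with the label its state gives to $H_h$.

If the tuple has no split cell, some mark occurs on two opposite sides. Indeed, suppose not. Give type 1 to the marks occurring on the left side, type 2 to the other marks occurring on the bottom side, and type 3 to the rest. The left side has only type 1, the bottom has types 1 and 2, the right has types 2 and 3, and the top has types 1 and 3. Sperner's lemma gives a triangle with three types, and this triangle is split.

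*Popular labels.* Fix the partition and $H_h$. Each side carries at most $2m+1$ marks, determined by its own holders. By (1) and Proposition 5(iv), the holders on opposite sides have maximal correlation at most $K^2\delta$.

Apply Lemma 1 with $\xi=1/(16(2m+1))$, assuming $K^2\delta\le\xi$. Call a label popular for a holder if it is popular for some partition and some side. Each holder has at most $L=4\cdot5^K(2m+1)/\xi$ popular labels. An unpopular mark occurs on two opposite sides with probability at most $4\xi(2m+1)=1/4$.

Consequently, with probability at least $1/4$, one of the $8m$ boundary points gives a popular label to $H_h$. Some fixed $(x,y)$ does so with probability at least $1/(32m)$.

*Two popular labels at one point.* Let $P$ be one of the four sets having weight $m$ at this $(x,y)$. Condition on the tuple, on $P\cup\{h\}$ and on the other three sets. The point and its state are now fixed, while $h$ is uniform among $64m+1$ indices.

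The cases in which at most one of these holders has a popular label contribute less than $1/(64m)$. So, with probability at least $1/(64m)$, two holders have popular labels at the same point. These labels are compatible, since they belong to one state.

On the other hand, give every holder a random popular label, or an arbitrary one if it has none. Proposition 5(iii) then shows that a tuple contains two holders with compatible popular labels with probability at most $K^2L^2\delta$. Since $K$ and $L$ depend only on $m$, this is a contradiction for small $\delta$. □

**Theorem 1.** *Assume (H), and fix $n\ge2$, $\varepsilon>0$ and $\beta<1$. No randomized algorithm running in time $\exp(O(N^\beta))$ approximates $K_n$-Coloring within $N^{\theta_n-\varepsilon}$ with probability at least $1/2$.*

*Proof.* We may suppose $\varepsilon<\theta_n$ and $\beta>0$. Fix a large $m$ and a small $\gamma$. From a formula with $\nu$ clauses, build the 2-system given by (F1) with $\eta=1/2$, and the system of Proposition 5 with the parameters of Lemma 5. If some point has no state, we declare the formula unsatisfiable.

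Otherwise apply Proposition 3, with $j=2$ and $j=3$ respectively. By Proposition 4 and Lemma 5, we obtain $K_j$-Coloring instances with $O(\nu^{1+\gamma})$ vertices. With probability at least $0.9$, their optima obey bounds in the satisfiable and unsatisfiable cases which differ by a factor

$$\Omega\big(\nu^{\,1-1/j-\gamma-2/(m-2)}\big).$$

For even $n$, combine $n/2$ copies of the first instance by Proposition 1. For odd $n$, combine the second instance with $(n-3)/2$ copies of the first. In both cases the terms $1-1/j$ sum to $\theta_n$. The result has $N=O(\nu^{1+\gamma})$ vertices and a gap $\Omega(\nu^{\theta_n-n(\gamma+2/(m-2))})$.

Choose $m$ and $\gamma$ so that this exponent exceeds $(1+\gamma)(\theta_n-\varepsilon)$, and so that $(1+\gamma)\beta<1$. A bounded number of runs of the supposed algorithm then decides the formula in time $\exp(O(\nu^{(1+\gamma)\beta}))$, contrary to (H). □

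## 5. A probabilistic coloring procedure

Fix $n\ge2$ and an integer $1\le M\le N$. Put

$$\lambda=M/N,\qquad\delta=2^{-n-2},\qquad J=\lceil M(1+\ln N)/\delta\rceil.$$

We may suppose $N$ large. We may also suppose $\mathrm{opt}$ known, since we can try every value up to $|T_n|$ and keep the best coloring found.

### 5.1. Stable families

A *literal* is a pair $(v,a)\in V\times[N]$, meaning that $v$ receives color $a$. We view partial colorings as sets of literals. A *fragment* is a coloring of a nonempty subset of a clique of $T_n$, and its *trace* is its set of colors.

Let $\mathcal I_0$ be the family of proper partial colorings of at most $(J+1)n$ vertices whose fragments have at most $2^n\mathrm{opt}$ traces. It is closed under taking subsets.

Consider a subfamily $\mathcal I\subseteq\mathcal I_0$ closed under subsets, such that all lists $L_v=\{a:\{(v,a)\}\in\mathcal I\}$ are nonempty. Call $(v,a)$ *live* if $a\in L_v$, and give it weight $\lambda/|L_v|$. The weight of a set is the product of the weights of its literals. Let $Z$ be the total weight of $\mathcal I$, and draw $X\in\mathcal I$ with probability proportional to its weight. We call $\mathcal I$ *stable* if

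$$\Pr(X\cup Y\in\mathcal I)\ge1-\delta\qquad\text{for all }Y\in\mathcal I\text{ with }|Y|\le n.$$

The next proof follows the method of [5, Theorems B and E], with weights which grow as the lists shrink.

**Lemma 6.** *A stable family can be found in time $\exp(O(M\log^2N))$.*

*Proof.* Start from $\mathcal I_0$. At an unstable family, choose a violating set $Y$, necessarily nonempty, and branch into

$$\{A:A\cup Y\in\mathcal I\}\quad\text{(accept)},\qquad\{A\in\mathcal I:Y\not\subseteq A\}\quad\text{(reject)}.$$

Both are subfamilies of $\mathcal I$ closed under subsets. Abandon a branch when a list becomes empty, or after $J$ acceptances.

Each rejection permanently removes a set of size at most $n$, so a branch has $N^{O(1)}$ rejections. The search tree and each of its families therefore have size $N^{O(J)}$. This gives the running time.

Let $c^*$ be an optimal coloring, and follow the branch which accepts exactly when $Y\subseteq c^*$. After $i\le J$ acceptances, all subsets of $c^*$ of size at most $(J+1-i)n$ remain. Thus no list becomes empty. Along this branch consider

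$$\Psi=\ln Z+\lambda\sum_v\ln|L_v|.$$

Since $1\le Z\le(1+\lambda)^N$, we have $0\le\Psi\le M(1+\ln N)$.

With the old weights, a rejection does not increase $Z$, and an acceptance multiplies it by less than $1-\delta$. Now update the weights one vertex at a time. Suppose that a list shrinks from size $l$ to size $l'$. The coefficient in $Z$ of each literal's weight is at most $Z$, by closure under subsets. Hence $\ln Z$ increases by at most

$$l'\lambda(1/l'-1/l)\le\lambda\ln(l/l'),$$

which is offset by the second term of $\Psi$.

Thus $\Psi$ never increases, and each acceptance lowers it by more than $\delta$. The branch cannot make $J$ acceptances, so it ends at a stable family. □

Fix a stable family. For a live literal $y$ of weight $w_y$, put $\pi_y=w_y/(1+w_y)$, and write $\pi(Y)=\prod_{y\in Y}\pi_y$. Let $W$ contain each live literal $y$ independently with probability $\pi_y$. We compare $W$ with $X$ by a second moment argument similar to that of [19].

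**Lemma 7.** *Let $\mathcal P\subseteq\mathcal I$ consist of sets of size at most $n$. Then*

$$\Pr(W\text{ contains a member of }\mathcal P)\le2^{n+1}\Pr(X\text{ contains a member of }\mathcal P).$$

*Proof.* For any set $Y$ of live literals, grouping the sets $X$ according to $X\setminus Y$ gives

$$\Pr(Y\subseteq X)=\pi(Y)\Pr(X\cup Y\in\mathcal I).$$

Order $\mathcal P$, and let $\mu(Y)$ be the probability that $Y$ is its first member contained in $W$. Put $\alpha=\sum_Y\mu(Y)$, which we may suppose positive. For every set $A$ of live literals, $\sum_{Y\supseteq A}\mu(Y)\le\pi(A)$.

Let $S=\sum_Y\mu(Y)\mathbf 1_{Y\subseteq X}/\pi(Y)$. Stability gives $\mathbb ES\ge(1-\delta)\alpha$, while

$$\mathbb ES^2\le\sum_{Y,Y'}\frac{\mu(Y)\mu(Y')}{\pi(Y\cap Y')}\le\sum_Y\mu(Y)\sum_{A\subseteq Y}\frac1{\pi(A)}\sum_{Y'\supseteq A}\mu(Y')\le2^n\alpha.$$

Therefore $\Pr(S>0)\ge(1-\delta)^2\alpha/2^n\ge\alpha/2^{n+1}$. □

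Let $t(W)$ be the number of traces of fragments which lie in $W$ and belong to $\mathcal I$. Applying Lemma 7 to each trace and summing gives

$$\mathbb E\,t(W)\le2^{2n+1}\mathrm{opt}.\tag{4}$$

A *conflict* is a set of at most $n$ live literals which is not in $\mathcal I$, although all its proper subsets are. It has at least two elements.

Fix a live literal $y$, and consider the sets $C\setminus\{y\}$ for conflicts $C\ni y$. If $X$ contains one, then $X\cup\{y\}\notin\mathcal I$. By stability and Lemma 7, $W$ contains one with probability at most $2^{n+1}\delta=1/2$. By the van den Berg–Kesten inequality [4], it contains $\ell$ disjoint ones with probability at most $2^{-\ell}$.

Put $\ell=\lceil(n+5)\log_2N\rceil$. Call $W$ *good* if:

- $|W|\le2M+\ell$;
- every $y\in W$ has a set $B(y)\subseteq W\setminus\{y\}$ of size at most $n\ell$ which meets every conflict $C$ with $y\in C\subseteq W$.

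We can take for $B(y)$ the union of a maximal disjoint family of the sets $C\setminus\{y\}$ inside $W$. Since also $\mathbb E\,2^{|W|}\le e^M$, we get

$$\Pr(W\text{ is not good})\le(N^2+1)N^{-n-5}.\tag{5}$$

Subsets of good sets are good.

### 5.2. Counting the flags

**Lemma 8.** *If $W$ is good, its literals give at most $t(W)M^{\theta_n}(\log N)^{O(1)}$ color tuples to the ordered cliques of $T_n$.*

*Proof.* Draw an arc from each $y\in W$ to every member of $B(y)$. Within a conflict contained in $W$, each literal has an outgoing arc. So every such conflict contains a directed cycle.

For each color tuple, choose $n$ literals realizing it. Partition $[n]$ according to the strong components of the digraph which they induce. There are boundedly many partitions, so it suffices to bound the set $\Omega$ of tuples having a given partition $P_1,\dots,P_r$.

A strongly connected set can be built from one literal by repeatedly adding an out-neighbor of a literal already chosen. The projection of $\Omega$ on each $P_i$ therefore has size at most $S=M(\log N)^{O(1)}$.

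A set consisting of one literal from each component has no directed cycle, and hence contains no conflict. It is thus a fragment belonging to $\mathcal I$. So the projection of $\Omega$ on any transversal of the partition has size at most $n!\,t(W)$.

Let $A$ be uniform in $\Omega$, and consider the entropies

$$h_i=\mathsf H(A_{P_i}\mid A_{P_1},\dots,A_{P_{i-1}})\le\ln S.$$

Some coordinate in $P_i$ has entropy at least $h_i/|P_i|$ under the same conditioning. By the chain rule, the transversal formed by these coordinates has entropy at least $\sum_ih_i/|P_i|$. Hence

$$\ln|\Omega|=\sum_ih_i\le\ln(n!\,t(W))+\sum_i\Big(1-\frac1{|P_i|}\Big)\ln S.$$

Finally, $k/4-(1-1/k)=(k-2)^2/(4k)$ is nonnegative, and is at least $1/12$ for odd $k$. If $n$ is odd, some part has odd size. In all cases, $\sum_i(1-1/|P_i|)\le\theta_n$. □

**Theorem 2.** *Fix $n\ge2$. For every integer $1\le M\le N$, a randomized algorithm running in time $\exp(O(M\log^2N))$ finds, with probability at least $1/2$, a proper coloring with at most*

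$$(N/M)^n\,M^{\theta_n}\,(\log N)^{O(1)}\ \mathrm{opt}$$

*flags. In particular, for $0<\varepsilon<1$, ratio $N^{\theta_n+\varepsilon}$ is attained in time $\exp(O(N^{1-\varepsilon/(2n)}))$.*

*Proof.* Find a stable family. Put $s=\lceil4n\ln N/\lambda\rceil$. Draw independent sets $W_1,\dots,W_s$, each containing every live literal $y$ independently with probability $\pi_y/n$. Since $\sum_{a\in L_v}\pi_{(v,a)}\ge\lambda/2$, every vertex occurs in one of them, except with probability $1/N$.

Each union $W_{i_1}\cup\dots\cup W_{i_n}$ can be coupled as a subset of a copy of $W$. There are $s^n\le N^{n+1}$ such unions. By (5), all are good with probability $1-o(1)$. By (4) and Markov's inequality, their values of $t$ sum to $O(s^n\mathrm{opt})$ with probability at least $3/4$.

Suppose that all these events hold. Give each vertex $v$ a provisional color $(i,a)$ with $(v,a)\in W_i$. If a neighbor $u$ has the same provisional color, then $\{(u,a),(v,a)\}$ is a conflict in $W_i$. As $W_i$ is good, $v$ has at most $n\ell$ such neighbors. Greedily splitting each provisional color into $n\ell+1$ colors gives a proper coloring.

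This splitting multiplies the number of color tuples by at most $(n\ell+1)^n$. Summing Lemma 8 over the unions, we obtain at most $s^nM^{\theta_n}(\log N)^{O(1)}\mathrm{opt}$ flags, as claimed.

For the last assertion, take $M=\lceil N^{1-\varepsilon/n}\rceil$. The ratio is then $N^{\theta_n+\varepsilon-\varepsilon\theta_n/n}(\log N)^{O(1)}$, and instances of bounded size can be solved exactly. □

## Concluding remarks

Under (H), no strengthening of the relaxations or rounding procedures of [15] which runs in time $\exp(O(N^\beta))$, with $\beta<1$, can guarantee ratio $N^{2/3-\varepsilon}$ for triangles. Theorem 2 shows that this exponent cannot be increased. Counting flags thus behaves differently from counting colors, for which every positive exponent is attainable in this range.

Our results concern fixed $n$ and worst-case instances, and their constants are far too large to say anything about real deployments. They determine the limit of the best exponent as $\beta$ tends to 1. We have not determined the best exponent for each individual $0<\beta<1$.

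## References

[1] N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski, Random sampling and approximation of MAX-CSPs. *J. Comput. System Sci.* **67** (2003) 212-243.

[2] M. Bafna, D. Minzer, N. Vyas and Z. Yun, Quasi-linear size PCPs with small soundness from HDX, in *Proc. STOC* (2025).

[3] N. Bansal, P. Chalermsook, B. Laekhanukit, D. Nanongkai and J. Nederlof, *New tools and connections for exponential-time approximation*. arXiv:1708.03515.

[4] J. van den Berg and H. Kesten, Inequalities with applications to percolation and reliability. *J. Appl. Probab.* **22** (1985) 556-569.

[5] M. Campos and W. Samotij, *Towards an optimal hypergraph container lemma*. arXiv:2408.06617.

[6] I. Dinur, The PCP theorem by gap amplification. *J. ACM* **54** (2007), Article 12.

[7] I. Dinur and E. Goldenberg, Locally testing direct products in the low error range, in *Proc. FOCS* (2008).

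[8] I. Dinur and P. Harsha, Composition of low-error 2-query PCPs using decodable PCPs. *SIAM J. Comput.* **42** (2013) 2452-2486.

[9] U. Feige and J. Kilian, Zero knowledge and the chromatic number. *J. Comput. System Sci.* **57** (1998) 187-199.

[10] U. Feige and J. Kilian, Two-prover protocols: low error at affordable rates. *SIAM J. Comput.* **30** (2000) 324-346.

[11] A. Frieze and R. Kannan, Quick approximation to matrices and applications. *Combinatorica* **19** (1999) 175-220.

[12] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity? *J. Comput. System Sci.* **63** (2001) 512-530.

[13] Karthik C. S. and D. Minzer, *Improved multilayered PCPs and hypergraph vertex cover*. arXiv:2609.06775.

[14] T. Kaufman and I. Oppenheim, Construction of new local spectral high dimensional expanders, in *Proc. STOC* (2018).

[15] P. Meurdesoif and B. Rottembourg, Semi-definite positive programming relaxations for graph $K_n$-coloring in frequency assignment. *RAIRO Oper. Res.* **35** (2001) 211-228.

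[16] M. Mirzakhani and J. Vondrák, Sperner's colorings, hypergraph labeling problems and fair division, in *Proc. SODA* (2015).

[17] MIT Hardness Group, J. Brunner, E.D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch, *ETH is dead, long live SH*. arXiv:2611.02650.

[18] D. Moshkovitz and R. Raz, Two-query PCP with subconstant error. *J. ACM* **57** (2010), Article 29.

[19] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik, *A second moment proof of the spread lemma*. Preprint (2022).

[20] O. Zamir, Algorithmic applications of hypergraph and partition containers, in *Proc. STOC* (2023).
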